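\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{rem}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QED}{\hfill$\blacksquare$}

\title{A proof by reflection of the Central Limit Theorem for Brownian motions in the unit sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the functional Central Limit Theorem of Vakeroudis and Yor for independent Brownian motions in the sphere $S_{n-1}\subset\R^n$, $n\geq2$, with a common starting point. The martingale part of the normalized sum is exactly the average of two standard Brownian motions in $\R^n$, so its tightness requires no estimate.
\end{abstract}

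\section{Introduction}

This note gives a simpler proof of Theorem 3.1 of \citet{VY11}. Take independent Brownian motions $\Theta^{(1)},\Theta^{(2)},\ldots$ in the unit sphere $S_{n-1}\subset\R^n$, $n\geq2$, issued from one fixed point $\theta$. That theorem identifies the Gaussian limits, as $K\to\infty$, of the process
\begin{equation}\label{defZ}
Z^K_t=\frac1{\sqrt K}\sum_{k=1}^K\left(\Theta^{(k)}_t-E\big[\Theta^{(k)}_t\big]\right),\qquad t\geq0,
\end{equation}
and of its martingale part $M^K$. As its authors point out, the ordinary Central Limit Theorem (CLT) takes care of finitely many times. The issue is the convergence of whole paths.

We settle it with one identity: the projection onto a tangent hyperplane is the average of the identity and a reflection. It follows that, \emph{for every $K$, the process $M^K$ is the average of two standard Brownian motions}. Section \ref{secBM} establishes this for one summand and computes its covariance. Section \ref{secCLT} deduces the theorem. The Appendix holds two complements, which the proof does not use.

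\citet{VY11} derive the convergence of $M^K$ from the Law of Large Numbers, and their Appendix gives the argument at a fixed time. On path space, this step can be justified by the functional CLT for martingales; see \citet[Theorem 7.1.4]{EK86}, and \citet{Whi07} for what its proof involves. There are also more direct standard routes to tightness. One combines the Burkholder--Davis--Gundy inequality with Kolmogorov's criterion; another combines the Dambis--Dubins--Schwarz time change with the criterion based on the modulus of continuity. One could also adapt the coupling in \citet[Section 2.1]{EMZ18}, which gives rates by means of an inequality for matrix square roots. The proof below needs none of these tools: tightness is read off from its definition.

The reduction of $Z^K$ to $M^K$ and the differential equation for the second moments are taken from \citet{VY11}, and are proved again here. Integrating a reflection against a Brownian motion is familiar from reflection couplings \citep{LR86}. Nor do we claim the idea of writing a martingale as an average of two diffusions, which we recall from the comparison theorems of \citet{Haj85}. What we add is the use of such a representation in this CLT: with Brownian motions, it is preserved by normalized sums of independent copies, and this disposes of the functional part of the theorem.

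\section{Brownian motion in $S_{n-1}$ and a reflection of its driving noise}\label{secBM}

Vectors are columns, $I$ is the identity matrix, and $c=(n-1)/2$. For $x\in S_{n-1}$, let
\[
\sigma(x)=I-xx^{\top}
\]
be the orthogonal projection onto $x^\perp$, so that $\sigma=\sigma^\top=\sigma^2$. As in \citet{VY11}, we describe Brownian motion in $S_{n-1}$, issued from $\theta$, by the equation of \citet{Str71}:
\begin{equation}\label{SDE}
\Theta_t=\theta+N_t-c\int_0^t\Theta_s\,ds,\qquad N_t=\int_0^t\sigma(\Theta_s)\,dB_s .
\end{equation}
Here $B$ is a standard Brownian motion (BM) in $\R^n$. Only its increments matter, and we take $B_0=0$. Recall L\'evy's characterization: a continuous local martingale $X$ in $\R^n$ with $X_0=0$ and $\langle X^i,X^j\rangle_t=\delta_{ij}t$ is a standard BM \citep[Theorem IV.3.6]{RY99}.

\begin{prop}\label{propN}
a) $N=\frac12(B+\widetilde B)$, where $\widetilde B$ is also a standard BM in $\R^n$.\\
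b) For all $s,t\geq0$, we have $E[N_sN_t^\top]=\int_0^{s\wedge t}Q(u)\,du$, where
\begin{equation}\label{Q}
Q(u)=\left(1-\frac1n\right)\left\{\left(1-e^{-nu}\right)\theta\theta^\top+\left(1+\frac{e^{-nu}}{n-1}\right)\sigma(\theta)\right\}.
\end{equation}
\end{prop}

\noindent\textbf{Proof of Proposition \ref{propN}:}\\
$a)$ Put
\[
\widetilde B_t=2N_t-B_t=\int_0^t\big(2\sigma(\Theta_s)-I\big)\,dB_s .
\]
Since $(2\sigma-I)(2\sigma-I)^\top=I$, L\'evy's characterization shows that $\widetilde B$ is a standard BM.

\noindent $b)$ It\^o's isometry gives the covariance formula with $Q(u)=E[\sigma(\Theta_u)]$. By It\^o's formula,
\[
d(\Theta_t\Theta_t^\top)=\Theta_t\,dN_t^\top+dN_t\,\Theta_t^\top+\big(\sigma(\Theta_t)-(n-1)\Theta_t\Theta_t^\top\big)\,dt .
\]
All integrands are bounded. Taking expectations and using $E[\Theta_t\Theta_t^\top]=I-Q(t)$, we get $Q'=(n-1)I-nQ$, with $Q(0)=\sigma(\theta)$. Hence
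\[
Q(u)=\left(1-\frac1n\right)\left(1-e^{-nu}\right)I+e^{-nu}\sigma(\theta),
\]
which is (\ref{Q}), because $I=\theta\theta^\top+\sigma(\theta)$. \QED

\section{The Central Limit Theorem for independent Brownian motions in $S_{n-1}$}\label{secCLT}

Let $(\Theta^{(k)},B^{(k)},N^{(k)},\widetilde B^{(k)})$, $k\geq1$, be independent copies of $(\Theta,B,N,\widetilde B)$. Define $Z^K$ by (\ref{defZ}), and set
\[
M^K_t=\frac1{\sqrt K}\sum_{k=1}^KN^{(k)}_t=\frac1{\sqrt K}\sum_{k=1}^K\int_0^t\sigma(\Theta^{(k)}_s)\,dB^{(k)}_s .
\]
Centering (\ref{SDE}) and summing over the copies gives $dZ^K_t=dM^K_t-cZ^K_t\,dt$ and $Z^K_0=0$, that is,
\begin{equation}\label{ZM}
Z^K_t=e^{-ct}\int_0^te^{cs}\,dM^K_s .
\end{equation}

Convergence in law of processes refers to the Polish space $\CC=C([0,\infty),\R^n)$, with the topology of uniform convergence on compact intervals. A family of laws on $\CC$ is \emph{tight} if, for each $\varepsilon>0$, some compact set has mass at least $1-\varepsilon$ under all of them. We use two textbook facts \citep[see][Chapter XIII, \S1]{RY99}. A single law on $\CC$ is tight. By Prokhorov's theorem, a tight sequence whose finite-dimensional marginals converge to those of a continuous process converges in law to that process.

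\begin{theo}[Vakeroudis and Yor]\label{main}
Let $n\geq2$ and $\theta\in S_{n-1}$. Let $\beta$ be a standard real BM, and let $B'$ be an independent standard BM in the hyperplane $\theta^\perp$. As $K\to\infty$:\\
a) $(M^K_t,t\geq0)$ converges in law in $\CC$ to
\begin{equation}\label{Minf}
M^{(\infty)}_t=\sqrt{1-\frac1n}\left\{\theta\int_0^t\sqrt{1-e^{-ns}}\,d\beta_s+\int_0^t\sqrt{1+\frac{e^{-ns}}{n-1}}\,dB'_s\right\};
\end{equation}
b) $(Z^K_t,t\geq0)$ converges in law in $\CC$ to
\begin{equation}\label{Zinf}
Z^{(\infty)}_t=\exp\left(-\frac{n-1}2t\right)\int_0^t\exp\left(\frac{n-1}2s\right)dM^{(\infty)}_s .
\end{equation}
\end{theo}

\noindent\textbf{Proof of Theorem \ref{main}:}\\
$a)$ By Proposition \ref{propN} $a)$,
\begin{equation}\label{key}
M^K=\frac{W^K+\widetilde W^K}2,\qquad\text{where}\quad
W^K=\frac1{\sqrt K}\sum_{k=1}^KB^{(k)},\quad
\widetilde W^K=\frac1{\sqrt K}\sum_{k=1}^K\widetilde B^{(k)} .
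\end{equation}
Each of $W^K$ and $\widetilde W^K$ is a normalized sum of independent standard BMs, hence a standard BM. (Their joint law plays no role.) Given $\varepsilon>0$, choose a compact set $\Gamma\subset\CC$ of Wiener measure at least $1-\varepsilon/2$. The set $\frac12(\Gamma+\Gamma)$ is compact, being a continuous image of $\Gamma\times\Gamma$, and for every $K$,
\[
P\left(M^K\notin\tfrac12(\Gamma+\Gamma)\right)\leq P\big(W^K\notin\Gamma\big)+P\big(\widetilde W^K\notin\Gamma\big)\leq\varepsilon .
\]
So the laws of the $M^K$ are tight.

The process $M^{(\infty)}$ is continuous, centered and Gaussian. The processes $\theta\beta$ and $B'$ are independent, with covariance matrices $t\,\theta\theta^\top$ and $t\,\sigma(\theta)$ at time $t$. Comparing (\ref{Minf}) with (\ref{Q}), we therefore have
\[
E\big[M^{(\infty)}_s(M^{(\infty)}_t)^\top\big]=\int_0^{s\wedge t}Q(u)\,du=E\big[N_sN_t^\top\big].
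\]
For fixed $t_1,\ldots,t_p$, the vectors $(N^{(k)}_{t_1},\ldots,N^{(k)}_{t_p})$, $k\geq1$, are iid, centered and square integrable. By the ordinary CLT in $\R^{np}$, their normalized sum $(M^K_{t_1},\ldots,M^K_{t_p})$ converges in law to the centered Gaussian vector with the same covariance, namely $(M^{(\infty)}_{t_1},\ldots,M^{(\infty)}_{t_p})$. Together with tightness, this proves $a)$.

\noindent $b)$ Integration by parts in (\ref{ZM}) and (\ref{Zinf}) gives $Z^K=\Phi(M^K)$ and $Z^{(\infty)}=\Phi(M^{(\infty)})$, where
\[
\Phi(x)_t=x_t-c\int_0^te^{-c(t-s)}x_s\,ds,\qquad x\in\CC .
\]
The linear map $\Phi:\CC\to\CC$ is continuous, since $\sup_{t\leq T}|\Phi(x)_t|\leq2\sup_{t\leq T}|x_t|$ for every $T$. Thus $b)$ follows from $a)$. \QED

\begin{rem}
The map $x\mapsto(x,\Phi(x))$ is continuous as well, so the convergences in a) and b) hold jointly.
\end{rem}

\appendix
\section{Appendix}

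\subsection{Extension to bounded integrands}

The same argument applies to the sums considered in Appendix A.1 of \citet{VY11}, provided that the integrands are bounded. They need not be symmetric.

\begin{prop}\label{propH}
Let $B$ be a standard $(\mathcal F_t)$-BM in $\R^n$, and let $H$ be an $(\mathcal F_t)$-progressive process of $n\times n$ matrices, bounded by a constant. Let $(H^{(k)},B^{(k)})$ be independent copies of $(H,B)$. Then, in $\CC$,
\[
\frac1{\sqrt K}\sum_{k=1}^K\int_0^\cdot H^{(k)}_s\,dB^{(k)}_s
\ \overset{(law)}{\underset{K\to\infty}{\longrightarrow}}\
\int_0^\cdot\big(E[H_sH_s^\top]\big)^{1/2}\,dB_s .
\]
\end{prop}

\noindent\textbf{Proof of Proposition \ref{propH}:}\\
After multiplying $H$ by a positive constant, we may assume $HH^\top\leq I$. Enlarge the space with an independent standard BM $B^*$ in $\R^n$. By L\'evy's characterization, both processes
\[
B^{\pm}=\int_0^\cdot H_s\,dB_s\pm\int_0^\cdot\big(I-H_sH_s^\top\big)^{1/2}\,dB^*_s
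\]
are standard BMs. Their average is $\int_0^\cdot H_s\,dB_s$. Its covariance is $\int_0^{s\wedge t}E[H_uH_u^\top]\,du$, which is also that of the stated Gaussian limit. The proof of Theorem \ref{main} $a)$ now applies, with $(B^+,B^-)$ in place of $(B,\widetilde B)$. \QED

\subsection{Doing without Prokhorov's theorem}

Identity (\ref{key}) also leads directly from finite-dimensional convergence to Theorem \ref{main} $a)$. Give $\CC$ the metric
\[
d(x,y)=\sum_{j\geq1}2^{-j}\Big(1\wedge\sup_{t\leq j}|x_t-y_t|\Big).
\]
Let $\pi_mx$ interpolate $x$ linearly at the times $0,\frac1m,\frac2m,\ldots,m$ and be constant afterwards, and put $\delta_m(x)=d(x,\pi_mx)$. Then $\delta_m\leq1$, and $\delta_m\to0$ pointwise on $\CC$. Since $\pi_m$ is linear, (\ref{key}) gives $\delta_m(M^K)\leq\delta_m(W^K)+\delta_m(\widetilde W^K)$. Hence, for every bounded $1$-Lipschitz function $F$ on $\CC$,
\begin{align*}
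\big|E[F(M^K)]-E[F(M^{(\infty)})]\big|\leq{}&\big|E[F(\pi_mM^K)]-E[F(\pi_mM^{(\infty)})]\big|\\
&+2E[\delta_m(B)]+E[\delta_m(M^{(\infty)})].
\end{align*}
For fixed $m$, the first term on the right tends to $0$ as $K\to\infty$, by finite-dimensional convergence. The other two do not depend on $K$, and tend to $0$ as $m\to\infty$, by dominated convergence. As bounded Lipschitz functions determine convergence in law, $M^K$ converges in law to $M^{(\infty)}$.

\end{document}
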